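# Stochastic Scheduling with Precedence Constraints without Variance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-preemptive scheduling of $n$ jobs with precedence constraints on $m$ identical machines so as to minimize the expected sum of weighted completion times. The precedence order and the processing time distributions are known in advance. Processing times are independent and have finite support, but are otherwise arbitrary. We give a polynomial-time policy with performance guarantee $O(\sqrt m\,\log^{3/2}n)$. The best earlier guarantee we know of that does not depend on the variances is $n$. With $k$ additional machines, $1\le k\le m$, the same policy is within a factor $O(m/k+m^2/k^3)$ of the optimum on $m$ machines. Thus any fixed percentage of additional machines yields a constant factor.

We also prove lower bounds, assuming the Small Set Expansion Hypothesis and that NP has no randomized algorithms with running time $n^{O(\log\log n)}$. The exponent $1/2$ cannot be improved, and for $\sqrt m\le k\le m$ the guarantee $O(m/k)$ is optimal up to a constant factor.

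## 1 Introduction

Minimizing the total weighted completion time of jobs with precedence constraints on parallel machines admits constant-factor approximations when processing times are known. When they are random, almost all known guarantees grow with their variance. These guarantees say little about jobs that are usually short and occasionally very long.

An exception is due to Megow and Vredeveld [13]. They obtain a guarantee of $n$ for all distributions, even in an online model in which a job stays hidden until its predecessors have completed. They also show that a loss linear in $n$ is unavoidable in that model for any fixed number of machines. However, their lower bound uses deterministic processing times. It measures the cost of hiding the precedence order and leaves open the cost of the randomness.

We investigate this second cost. We show the order to the scheduler and put no bound on the variances. Up to logarithmic factors, and under the complexity assumptions stated below, the best guarantee achievable in polynomial time turns out to be $m^{1/2\pm o(1)}$.

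### 1.1 Problem definition

A set $\mathcal J$ of $n$ jobs is to be processed without preemption on $m\ge2$ identical machines. A partial order $\prec$ is given, and $i\prec j$ means that $j$ may start only when $i$ has completed. Job $j$ has a weight $w_j\ge0$ and a random processing time $P_j\ge0$ with mean $\mu_j$. The $P_j$ are independent, and each is given by a finite list of rational values and probabilities. We write $\mu(A)=\sum_{j\in A}\mu_j$. We denote by $\Delta\ge 0$ the smallest number with $\mathrm{Var}[P_j]\le\Delta\mu_j^2$ for all $j$.

A policy knows all these data, but it learns the value of $P_j$ only by processing $j$. In particular, the start time $S_j$ is independent of $P_j$. Every job needs an idle machine in order to start. If its length turns out to be zero, it releases the machine at once. The objective is $\mathbb E[\sum_j w_jC_j]$, where $C_j=S_j+P_j$, and $\mathrm{OPT}$ denotes the optimal value over all policies on $m$ machines.

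A policy has *performance guarantee* $\rho$ if its expected value is at most $\rho\cdot\mathrm{OPT}$ on every instance. We also consider policies that use $M=m+k$ machines. They are still compared with the optimum on $m$ machines. A policy is *polynomial-time* if its total computation on every realization is polynomial in the input size. Our policy is deterministic, while our lower bounds allow randomization.

### 1.2 Previous work

For deterministic processing times, constant guarantees are known; see Queyranne and Schulz [17]. Möhring, Schulz, and Uetz [14] introduced linear programming relaxations for stochastic scheduling and obtained a guarantee of 2 on a single machine. Skutella and Uetz [20] combined these relaxations with the delay list algorithm of Chekuri et al. [6]. This gives a guarantee of $O(1+\Delta)$ for our problem. As far as we know, the best guarantee that is independent of $\Delta$ is the following one, even for two machines and even offline.

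**Theorem 1 (Megow and Vredeveld [13]).** *Processing all jobs on one machine, always choosing an available job of smallest mean, has performance guarantee $n$. If jobs are revealed only when their predecessors have completed, no randomized algorithm has a competitive ratio below $(n-1)/(m+1)$.*

More is known when there are no precedence constraints and all weights are equal. For this case, Im, Moseley, and Pruhs [10] obtain a guarantee of $O(\log^2n+m\log n)$. If moreover each job has only one possible nonzero length, Gupta, Moseley, and Zhou [8] obtain $O(\sqrt m\,\mathrm{polylog}\,n)$, and Hwang [9] gives a quasi-polynomial approximation scheme. The recent relaxation of von Aspern, Schulz, and Vairo [1] handles weights, but its analysis involves $\Delta$.

On the negative side, Bansal and Khot [2] rule out a guarantee of $2-\varepsilon$ for the deterministic single machine problem under a variant of the Unique Games Conjecture. Moseley et al. [15] show that computing the optimal expected value is #P-hard even without precedence constraints.

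### 1.3 Our results

Throughout the paper, let
$$D=2+\min\{n/m,\ \Delta\},\qquad \ell=\log_2D .$$
Thus $\ell=O(\log n)$ for all distributions. Table 1 summarizes our results. All upper bounds are achieved by one polynomial-time offline policy.

| machines used | excluded guarantee | achieved guarantee |
|---|---|---|
| $m$, part of the input | $m^{1/2-\varepsilon}(\log n)^{c}$ for all $\varepsilon,c>0$ (b) | $O(\sqrt m\,\ell^{3/2})$ |
| $m$, fixed | $m+1-\varepsilon$ for all $\varepsilon>0$ (a) | $O(m\ell)$ |
| $m$, bound in terms of $n$ | $n^{1/(\log\log n)^{c}}$ for some $c$ (c) | $O(n^{1/3}\log n)$ |
| $m+k$, $\ \sqrt m\le k\le m$ | $m/(16k)$ (a) | $O(m/k)$ |
| $m+k$, $\ 1\le k<\sqrt m$ | – | $O(m^2/k^3)$ |

Table 1: Bounds for polynomial-time policies. Assumption (a) is the Small Set Expansion Hypothesis (SSEH) together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Assumption (b) is SSEH together with $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. Assumption (c) is the randomized Exponential Time Hypothesis. The lower bounds hold already for equal weights, bipartite precedence orders, and processing times in $\{0,1\}$.

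For a fixed number of machines, both earlier guarantees, $n$ and $O(1+\Delta)$, are replaced by their logarithms. A single additional machine removes the dependence on $n$ and $\Delta$ altogether.

The upper bounds rest on two ideas. The first is a family of linear inequalities that hold for every policy and contain no variance term. The second is a policy that admits jobs according to a clock which runs only while some machine is idle. The lower bounds use the fact that when all machines become blocked, the jobs not yet completed should have few successors. Finding such a set of jobs is hard.

## 2 Scheduling jobs with arbitrary variances

We begin with an example of what goes wrong with the usual tools.

**Example 1.** Take two machines and $s$ jobs, each of length $1/\delta$ with probability $\delta$ and of length zero otherwise. Give each of them its own successor of length zero, and let all weights be 1. Under a policy that avoids unforced idle time, a job waits for a machine only if at least two jobs are long. The value of this policy therefore tends to $2s$ as $\delta\to0$.

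Replacing the processing times by their means gives an instance with optimum $\Theta(s^2)$. So the deterministic instance does not provide a lower bound. Moreover, every policy that starts the jobs in a fixed order has value $\Omega(s^2)$, because the $i$-th successor in that order has expected start time at least $(1-(1-\delta)^i)/\delta$, which tends to $i$.

Avoiding idle time is not a solution in general either, since it may fill the machines with long, unimportant jobs. We need both a different relaxation and a different policy.

### 2.1 A lower bound on the optimum

For $T>0$, let
$$\xi_j(T)=\min\{P_j/T,1\},\qquad q_j(T)=\mathbb E[\xi_j(T)].$$
Truncated means of this kind are a standard device in stochastic optimization. For $A\subseteq\mathcal J$, define
$$f_T(A)=\mathbb E\Big[\Big(\sum_{j\in A}B_j-m\Big)^+\Big],$$
where the $B_j$ are independent Bernoulli variables with means $q_j(T)$.

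**Lemma 2 (Marking Lemma).** *Every policy on $m$ machines satisfies, for all $T>0$ and $A\subseteq\mathcal J$,*
$$\sum_{j\in A}q_j(T)\,\mathbb E[S_j]\ \ge\ T f_T(A).$$

*Proof.* Run the policy. Afterwards, mark each job $j$ with probability $\xi_j(T)$, using fresh independent coins. Since the processing times are independent, the marks are distributed as the $B_j$.

Call a marked job *late* if another marked job was processed before it on the same machine. Each machine has at most one marked job that is not late. Hence the expected number of late jobs in $A$ is at least $f_T(A)$.

Now condition on the processing times and the schedule. The jobs before $j$ on its machine have total length at most $S_j$. By the union bound, $j$ is late with probability at most $\xi_j(T)S_j/T$. Since $S_j$ and $P_j$ are independent, the expectation of this quantity is $q_j(T)\mathbb E[S_j]/T$. Summing over $j\in A$ proves the lemma. ∎

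For $m=1$ and $T\to\infty$, these inequalities turn into those of Queyranne [16].

We may assume that some mean is positive. Let $\mu_{\min}$ be the smallest positive mean, and let $\mathcal T$ be the set of powers of two in $[\mu_{\min},\,100(n+2)^2\mu(\mathcal J)]$. Consider the linear program
$$
\begin{aligned}
\min\ \ &\textstyle\sum_j w_jx_j\\
\text{s.t.}\ \ &\textstyle\sum_{j\in A}q_j(T)(x_j-\mu_j)\ \ge\ Tf_T(A) &&\text{for } A\subseteq\mathcal J,\ T\in\mathcal T,\\
&x_j\ge\mu_j &&\text{for } j\in\mathcal J,\\
&x_i\le x_j &&\text{for } i\prec j .
\end{aligned}
$$
By Lemma 2, the expected completion times of an optimal policy are feasible. So the optimal value is at most $\mathrm{OPT}$.

The set $\mathcal T$ has polynomial size, and $f_T(A)$ can be computed exactly by convolution. The function $f_T$ is supermodular because $y\mapsto(y-m)^+$ is convex. Thus the constraints can be separated by submodular function minimization, and the program can be solved in polynomial time [7]. We fix an optimal solution $x$ and write
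$$A(\sigma)=\{j\in\mathcal J: x_j\le\sigma\}.$$

The analysis is easier in terms of a Poisson process of rate one. Let $N_\lambda$ be its number of arrivals up to time $\lambda$, and let $\gamma_i$ be its $i$-th arrival time. Put
$$\pi_i(\lambda)=\Pr[N_\lambda=i],\qquad Q_i(\lambda)=\Pr[N_\lambda\ge i].$$
For $i\ge1$, the variable $\gamma_i$ has distribution function $Q_i$ and density $\pi_{i-1}$. Define
$$F(\lambda)=\mathbb E[(N_\lambda-m)^+]=\int_0^\lambda Q_m(y)\,dy,\qquad 
\Phi(\lambda)=\frac{F(\lambda)}{\lambda}=\mathbb E\big[(1-\gamma_m/\lambda)^+\big],$$
with $\Phi(0)=0$. The function $\Phi$ is increasing and bounded by 1, and $F(\lambda)\ge\lambda-m$. The function $\Phi$ will appear in both the upper and the lower bounds.

**Lemma 3.** *Let $\sigma\ge0$, $T\in\mathcal T$, and $\lambda=\sum_{j\in A(\sigma)}q_j(T)$. Then $\Phi(\lambda)\le\sigma/T$.*

*Proof.* Write $q_j=q_j(T)$ and $A=A(\sigma)$. Since $1-e^{-q_j}\le q_j$, we can couple $B_j$ with a Poisson variable $N_j'$ of mean $q_j$ such that $N_j'\le B_j+(N_j'-1)^+$. We do this independently for all $j$. We have
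$$\mathbb E[(N_j'-1)^+]=q_j-1+e^{-q_j}\le q_j^2\le q_j\mu_j/T .$$
Therefore
$$TF(\lambda)\le Tf_T(A)+\sum_{j\in A}q_j\mu_j\le\sum_{j\in A}q_jx_j\le\sigma\lambda. \qquad ∎$$

### 2.2 The policy

Let $M\ge m$ machines be available. Denote by $\theta(t)$ the total amount of time in $[0,t]$ during which at least one machine is idle.

> **Policy IDLE-CLOCK.** A job $j$ is *eligible* at time $t$ if it has not been started, all its predecessors have completed, and $\theta(t)\ge x_j$. Whenever a machine is idle and some job is eligible, start an eligible job.

Letting idle time pay for the start of a job is an idea from the delay list algorithm [6, 20]. Here all jobs read the same clock, and the order among eligible jobs is irrelevant.

Let $L_j$ be the largest total realized length of a chain ending in $j$, and let $K_j$ be such a chain. Every schedule has $C_j\ge L_j$. For $A\subseteq\mathcal J$, define the *blocking time*
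$$Z(A)=\max\Big\{z\ge0:\ \sum_{i\in A}\min\{P_i,z\}\ge Mz\Big\}.$$
It is nondecreasing in $A$ and depends only on the processing times of jobs in $A$. Moreover, for $T>0$,
$$Z(A)\le\frac1M\sum_{i\in A}P_i,\qquad\text{and}\qquad Z(A)\ge T\ \Longrightarrow\ \sum_{i\in A}\xi_i(T)\ge M. \tag{1}$$
The implication holds because $\xi_i(T)$ is nonincreasing in $T$.

**Lemma 4.** *Let $\Lambda_j=x_j+L_j$. On every realization, IDLE-CLOCK satisfies*
$$C_j\ \le\ \Lambda_j+L_j+Z\big(A(\Lambda_j)\setminus K_j\big).$$

*Proof.* We first show $\theta(C_j)\le\Lambda_j$ by induction along $\prec$. When $j$ becomes eligible, the clock shows the maximum of $x_j$ and the values $\theta(C_i)$ for $i\prec j$. For such $i$ we have $x_i\le x_j$ and $L_i\le L_j-P_j$. So this maximum is at most $\Lambda_j-P_j$. The clock stands still from then until $j$ starts, because no machine is idle. It advances by at most $P_j$ while $j$ is processed. This proves the claim.

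It follows that every job started by time $C_j$ belongs to $A(\Lambda_j)$. Consider the times in $[0,C_j]$ at which all machines are busy and no job of $K_j$ is running. Let $z$ be their total duration. Then $C_j\le\theta(C_j)+L_j+z$. During these times the machines perform $Mz$ units of work, all on jobs in $A(\Lambda_j)\setminus K_j$. Job $i$ accounts for at most $\min\{P_i,z\}$ of this work. Hence $z\le Z(A(\Lambda_j)\setminus K_j)$. ∎

The random set $A(\Lambda_j)$ is correlated with the processing times of its members. We handle this with the inequality of van den Berg, Kesten, and Reimer [4, 19], which reads as follows. For events $E,E'$ in a finite product probability space, let $E\,\square\,E'$ consist of the outcomes that have two disjoint sets of coordinates whose values force $E$ and $E'$, respectively. Then $\Pr[E\,\square\,E']\le\Pr[E]\Pr[E']$.

**Lemma 5.** *Suppose that $\mathbb E[Z(A(\sigma))]\le\kappa\sigma$ for all $\sigma\ge0$. Then the expected value of IDLE-CLOCK is at most $(4+10\kappa)\,\mathrm{OPT}$.*

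*Proof.* Fix a job $j$, a set $A$, and numbers $s,z\ge0$. Suppose that $\Lambda_j>s$ and $Z(A\setminus K_j)>z$. Then the processing times in $K_j$ force the event $\Lambda_j>s$, and those in $A\setminus K_j$ force the event $Z(A)>z$. Applying the inequality above and integrating over $z$ gives
$$\mathbb E\big[\mathbf 1\{\Lambda_j>s\}\,Z(A\setminus K_j)\big]\ \le\ \Pr[\Lambda_j>s]\ \mathbb E[Z(A)]. \tag{2}$$

Let $b=\mathbb E[\Lambda_j]$. If $b=0$, Lemma 4 gives $C_j=0$ almost surely. Otherwise we use
$$Z(A(\Lambda_j)\setminus K_j)\le Z(A(b))+\sum_{i\ge0}\mathbf 1\{\Lambda_j>2^ib\}\,Z\big(A(2^{i+1}b)\setminus K_j\big).$$
By (2), the expectation of the right-hand side is at most
$$\kappa b+\kappa\sum_{i\ge0}2^{i+1}b\,\Pr[\Lambda_j>2^ib]\ \le\ \kappa b+4\kappa\,\mathbb E[\Lambda_j]=5\kappa b .$$
Lemma 4 now yields $\mathbb E[C_j]\le(2+5\kappa)(x_j+\mathbb E[L_j])$. Both $\sum_jw_jx_j$ and $\sum_jw_j\mathbb E[L_j]$ are at most $\mathrm{OPT}$. ∎

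It remains to bound the blocking time of the fixed sets $A(\sigma)$. We need a tail comparison of the type proved by Bentkus [3], and we include the short argument.

**Lemma 6.** *Let $X$ be a sum of independent $[0,1]$-valued random variables, and let $\lambda=\mathbb E[X]$. Then $\Pr[X\ge M]\le2e\,Q_M(\lambda)$.*

*Proof.* We may assume $\lambda>0$, and we write $Q_i=Q_i(\lambda)$. In the convex order, each summand is dominated by a Bernoulli variable with the same mean, and hence by a Poisson variable with the same mean. This order is preserved under independent sums. So for every integer $h\ge1$,
$$h\Pr[X\ge M]\le\mathbb E[(N_\lambda-M+h)^+]=\sum_{i>M-h}Q_i .$$
The sequence $(Q_i)_{i\in\mathbb Z}$ is log-concave, being the tail of a log-concave distribution. With $r=Q_{M+1}/Q_M<1$, it follows that $Q_i\le Q_Mr^{i-M}$ for all $i$. The sum is therefore at most $Q_Mr^{1-h}/(1-r)$.

Choose $h=\lfloor1/(1-r)\rfloor$. Then $h(1-r)\ge1/2$. Also $r\ge1-1/h$, which gives $r^{1-h}\le e$. ∎

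**Lemma 7 (Blocking Lemma).** *Let $R=\mathbb E\big[\min\{1/\Phi(\gamma_M),\,100D^2\}\big]$. Then, for all $\sigma\ge0$,*
$$\mathbb E[Z(A(\sigma))]\ \le\ \min\{35R,\ n/m\}\cdot\sigma .$$

*Proof.* Write $A=A(\sigma)$, $Z=Z(A)$, and $\lambda_T=\sum_{j\in A}q_j(T)$. Every $j\in A$ has $\mu_j\le\sigma$, so (1) gives $\mathbb E[Z]\le n\sigma/m$.

For the other bound, note that $R\ge1$. If $\sigma<\mu_{\min}$, then $Z=0$. If $\sigma>\mu(\mathcal J)$, then $\mathbb E[Z]\le\sigma$. In the remaining case, every power of two in $[\sigma,100D^2\sigma]$ belongs to $\mathcal T$.

We claim that
$$\mu(A)\le10Dm\sigma. \tag{3}$$
If $n/m\le\Delta$, this follows from $\mu(A)\le n\sigma$. Otherwise $D=2+\Delta$, and we choose a power of two $T\in[2D\sigma,4D\sigma)$. Lemma 3 gives $\lambda_T-m\le F(\lambda_T)\le\lambda_T/2$, so $\lambda_T\le2m$. We have $\min\{y,T\}\ge y-y^2/(4T)$ for $y\ge0$, and $\mathbb E[P_j^2]\le D\sigma\mu_j$ for $j\in A$. Hence $Tq_j(T)\ge\frac78\mu_j$. Thus $\mu(A)\le\frac87\cdot2mT$, which proves (3).

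With $T$ ranging over the powers of two that are at least $\sigma$, we have
$$\mathbb E[Z]\ \le\ 2\sigma+\sum_TT\Pr[Z\ge T]\ \le\ 2\sigma+2e\sum_TT\,Q_M(\lambda_T),$$
by (1) and Lemma 6. We split the last sum into two parts.

First let $T\le100D^2\sigma$. By Lemma 3 and the monotonicity of $\Phi$,
$$Q_M(\lambda_T)=\Pr[\gamma_M\le\lambda_T]\le\Pr\big[T\le\sigma/\Phi(\gamma_M)\big].$$
The powers of two up to any $y$ add up to at most $2y$. So these terms contribute at most $2R\sigma$ to the sum.

Now let $T>100D^2\sigma$. Markov's inequality for $N_\lambda(N_\lambda-1)$, the bound $\lambda_T\le\mu(A)/T$, and (3) give
$$Q_M(\lambda_T)\le\frac{\lambda_T^2}{M(M-1)}\le\frac{200D^2\sigma^2}{T^2}.$$
These terms contribute at most $4\sigma$ to the sum.

Altogether, $\mathbb E[Z]\le(2+8e+4eR)\sigma\le35R\sigma$. ∎

### 2.3 Scheduling on $m$ machines

By Lemmas 5 and 7, all that is left is to estimate $R$.

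**Theorem 8.** *For independent, finitely supported processing times, arbitrary weights, and any known precedence order, IDLE-CLOCK on $m$ machines is a polynomial-time policy with performance guarantee*
$$O\big(\min\{\sqrt m\,\ell^{3/2},\ m\ell\}\big).$$

*Proof.* Write $Q=Q_m$ and let $\lambda>0$. Changes of variables give
$$\Phi(\lambda)=\int_0^1Q((1-s)\lambda)\,ds,\qquad Q((1-s)\lambda)=(1-s)^m\int_0^\lambda e^{sy}\,\pi_{m-1}(y)\,dy. \tag{4}$$
Using $e^{sy}\ge1$, we obtain $\Phi(\lambda)\ge Q(\lambda)/(m+1)$.

For a second estimate, let $h=2\sqrt{m\ln(e/Q(\lambda))}$, so that $h\ge2\sqrt m$. The Chernoff bound for the lower tail of $\gamma_m$ gives
$$\Pr[\gamma_m\le m-h]\le e^{-h^2/(2m)}\le Q(\lambda)/2 .$$
For $0\le s\le1/h$, restrict the second integral in (4) to $y>m-h$, and use $\ln(1-s)\ge-s-s^2$. This yields
$$Q((1-s)\lambda)\ \ge\ e^{-ms^2-sh}\,\frac{Q(\lambda)}2\ \ge\ \frac{Q(\lambda)}{2e^2}.$$
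Hence $\Phi(\lambda)\ge Q(\lambda)/(2e^2h)$. Together, the two estimates show
$$\frac1{\Phi(\lambda)}\le\frac{\min\big\{m+1,\ 30\sqrt{m\ln(e/Q(\lambda))}\big\}}{Q(\lambda)} .$$

The variable $Q(\gamma_m)$ is uniform on $[0,1]$. Let $u=100D^2$. The event $Q(\gamma_m)\le1/u$ contributes at most 1 to $R$. Integrating over the remaining values gives
$$R\le1+\min\big\{m+1,\ 30\sqrt{m\ln(eu)}\big\}\cdot\ln u .$$
Since $\ln u=O(\ell)$, the theorem follows from Lemmas 5 and 7. ∎

**Corollary 9.** *In the setting of Theorem 8, IDLE-CLOCK has performance guarantee $O(n^{1/3}\log n)$ for every number of machines.*

*Proof.* Use both bounds of Lemma 7, and note that
$$\min\{n/m,\ \sqrt m\,\ell^{3/2}\}\le(n/m)^{1/3}(\sqrt m\,\ell^{3/2})^{2/3}=n^{1/3}\ell. \qquad ∎$$

### 2.4 Scheduling with additional machines

The logarithms in Theorem 8 arise because $1/\Phi(\gamma_m)$ has infinite mean. One more machine makes the mean finite.

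**Theorem 10.** *Let $1\le k\le m$. In the setting of Theorem 8, IDLE-CLOCK on $m+k$ machines has performance guarantee $O(m/k+m^2/k^3)$ relative to the optimum on $m$ machines. For $k\ge\sqrt m$, this is $O(m/k)$.*

*Proof.* Let $M=m+k$. Since $\lambda\pi_{M-1}(\lambda)=M\pi_M(\lambda)$, we have
$$R\le\mathbb E\Big[\frac1{\Phi(\gamma_M)}\Big]=\int_0^\infty\frac{M\pi_M(\lambda)}{F(\lambda)}\,d\lambda,\qquad F(\lambda)=\sum_{i\ge1}i\,\pi_{m+i}(\lambda).$$
We bound the integral on three ranges, using $\pi_{i+1}(\lambda)/\pi_i(\lambda)=\lambda/(i+1)$.

Let $\lambda\le m$. For $1\le i\le\lceil k/2\rceil$ we have $\pi_M\le(\lambda/m)^{\lfloor k/2\rfloor}\pi_{m+i}$. These indices sum to at least $k^2/8$. So the integrand is at most $(8M/k^2)(\lambda/m)^{\lfloor k/2\rfloor}$, and this range contributes at most $16Mm/k^3$.

Let $m<\lambda\le m+k/2$. For $k/2\le i\le k$ we have $\pi_M\le\pi_{m+i}$. These indices sum to at least $k^2/4$. So the integrand is at most $4M/k^2$, and this range contributes at most $2M/k$.

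Finally, for $\lambda>m+k/2$ we have $1/\Phi(\lambda)\le\lambda/(\lambda-m)\le2M/k$. So this range also contributes at most $2M/k$.

Thus $R\le16Mm/k^3+4M/k$. Since $M\le2m$, the theorem follows from Lemmas 5 and 7. ∎

## 3 Lower bounds for jobs with equal weights

We now show that the dependence on $m$ cannot be avoided. As in the work of Woeginger [21] and of Bansal and Khot [2] on a single machine, our instances are built from bipartite graphs.

Let $H$ be a bipartite graph with sides $V$ and $W$. For a subset $S$ of either side, let $\|S\|$ be the fraction of that side which it contains. Let $\Gamma(S)$ be the set of neighbors of $S$. For $a\le1$, put
$$\psi(a)=\min\{\|\Gamma(S)\|:\ S\subseteq V,\ \|S\|\ge a\}.$$
Given an ordering of $V$ and $a\in[0,1]$, let $g(a)=\|\Gamma(S)\|$, where $S$ consists of the last $\lceil a|V|\rceil$ vertices.

The instance has rational parameters $\lambda>0$ and $\eta\in(0,1)$, and a prime $p\ge\max\{d,\lambda\}$, where $d=\lceil\eta^{-2}\rceil$.

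* There are $\nu=|V|p$ *risky* jobs $(v,y)$ with $v\in V$ and $y\in\mathbb F_p$. Each has length 1 with probability $\lambda/\nu$, and length 0 otherwise.
* There are $|W|p^2$ *target* jobs $(w,a,b)$ with $w\in W$ and $a,b\in\mathbb F_p$. Each has length 0.
* For every edge $vw$ of $H$ and $i=1,\dots,d$, we require $(v,a+ib)\prec(w,a,b)$.

All weights are 1. The *cost* of a schedule is $\sum_jC_j$ divided by the number of targets. The construction uses two-point sampling [5]. Its purpose is to preserve $\psi$ approximately while making it unlikely that a given target has a long predecessor.

Consider an infinite sequence of independent coins with head probability $\lambda/\nu$. We may let the $i$-th coin determine the length of the $i$-th risky job that a policy starts. Let $\tau_i$ be the position of the $i$-th head, and let
$$X_i=(\nu-\tau_i+1)^+/\nu .$$

**Lemma 11.** *Let $\omega=1+\min\{\lambda,\,1+\lambda/m\}$.*

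1. *Every policy on $M$ machines has cost at least $(1-\eta)\,\psi(X_M-\eta)$ on every realization.*
2. *For every ordering of $V$, some policy on $m$ machines has expected cost at most $\omega\big(\mathbb E[g(X_m)]+(d\lambda+|V|)/p\big)$.*

*Proof.* Once $M$ long jobs have been started, no further job starts before time 1. Hence at least $X_M\nu$ risky jobs complete at time 1 or later. Call them *delayed*. Let $S$ be the set of vertices with at least $\eta p$ delayed copies. Then $\|S\|\ge X_M-\eta$.

Let $w$ be adjacent to some $v\in S$, and choose $(a,b)$ uniformly at random. The $d$ points $a+ib$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of the jobs $(v,a+ib)$ is delayed is at most $1/(\eta d)\le\eta$. Thus a fraction at least $(1-\eta)\|\Gamma(S)\|$ of all targets complete at time 1 or later. This proves the first statement.

For the second, list the risky jobs according to the ordering of $V$. Start jobs one at a time whenever a machine is idle. Choose an available target if there is one, and the next risky job otherwise.

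Let $Y$ be the number of jobs not completed at time 0, divided by the number of targets. A target that is not completed at time 0 has a long predecessor, or it has a predecessor among the last $X_m\nu$ risky jobs. Each target has at most $|V|d$ predecessors, so the first event has probability at most $d\lambda/p$. The risky jobs themselves add at most $|V|/p$ to $Y$. Therefore
$$\mathbb E[Y]\le\mathbb E[g(X_m)]+(d\lambda+|V|)/p .$$

Let $h$ be the number of heads in positions $\tau_m+1,\dots,\nu$. The schedule ends by time $1+\lceil h/m\rceil$, so its cost is at most $Y(1+\lceil h/m\rceil)$. The first $\min\{\tau_m,\nu\}$ coins determine $Y$. Given these coins, $h$ has mean at most $\lambda$, and so $1+\lceil h/m\rceil$ has mean at most $\omega$. ∎

The bound in the first statement is at most 1, so it also applies to the *truncated cost* $\min\{\text{cost},1\}$. For a polynomial-time policy, the expected truncated cost can be estimated by sampling, to within any inverse polynomial additive error. All our reductions distinguish their two cases in this way.

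The graphs come from the Small Set Expansion Hypothesis of Raghavendra and Steurer [18]. We use it only through the following result.

**Theorem 12 (Manurangsi [12, Lemma 9]).** *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish, for a bipartite graph with $s$ vertices on each side, whether it contains $K_{(1/2-\delta)s,\,(1/2-\delta)s}$ or contains no $K_{\delta s,\delta s}$.*

Let $H^t$ be the graph with sides $V^t$ and $W^t$ in which two tuples are adjacent if they are adjacent in every coordinate.

**Lemma 13.** *Assume SSEH, and let $1/\varepsilon\ge10$ be a fixed integer. There is a polynomial-time map from 3SAT formulas to bipartite graphs $H$ with the following properties.*

1. *If the formula is satisfiable, some $U\subseteq V$ has $\frac12-\varepsilon\le\|U\|\le\frac12$ and $\|\Gamma(U)\|\le\frac12+2\varepsilon$.*
2. *Otherwise, for all $t\ge1$ and $a\in[0,1]$, the graph $H^t$ has $\psi(a)\ge(1-\varepsilon)^ta^{\varepsilon}$.*

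*Proof.* Apply Theorem 12 with $\delta=(\varepsilon/2)^{1/\varepsilon}$. We may assume that $s$ is large. Take the bipartite complement, and add to $W$ a set of $\lceil\varepsilon s\rceil$ vertices adjacent to all of $V$. The new vertices form a fraction between $\varepsilon/2$ and $\varepsilon$ of $W$. In the satisfiable case, one side of the biclique provides $U$.

In the unsatisfiable case, let $S\subseteq V$ be nonempty. If $\|S\|<\delta$, then $\|\Gamma(S)\|\ge\varepsilon/2\ge\|S\|^\varepsilon$. If $\|S\|\ge\delta$, then $\|\Gamma(S)\|\ge1-\delta\ge1-\varepsilon$. This proves the second statement for $t=1$.

It remains to show that such bounds multiply. Suppose that two graphs $H_1,H_2$ satisfy $\psi(a)\ge c_1a^\varepsilon$ and $\psi(a)\ge c_2a^\varepsilon$, respectively. Let $S\subseteq V_1\times V_2$ have sections $S_v\subseteq V_2$. Put $\phi(v)=\|S_v\|^\varepsilon$ and $U_y=\{v\in V_1:\phi(v)>y\}$. For $w\in\Gamma(U_y)$, the section of $\Gamma(S)$ at $w$ contains more than a fraction $c_2y$ of $W_2$. Hence
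$$\|\Gamma(S)\|\ \ge\ c_2\int_0^1\|\Gamma(U_y)\|\,dy\ \ge\ c_1c_2\int_0^1\|U_y\|^\varepsilon\,dy\ \ge\ c_1c_2\|S\|^\varepsilon .$$
The last step is Minkowski's inequality for $\phi=\int_0^1\mathbf 1_{U_y}\,dy$. Indeed, under the uniform distribution on $V_1$, the $L^{1/\varepsilon}$-norms of $\mathbf 1_{U_y}$ and $\phi$ are $\|U_y\|^\varepsilon$ and $\|S\|^\varepsilon$. ∎

### 3.1 A fixed number of machines

**Theorem 14.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $m$.*

1. *No polynomial-time policy on $m$ machines has a constant performance guarantee smaller than $m+1$.*
2. *For $\sqrt m\le k\le m$, no polynomial-time policy on $m+k$ machines has performance guarantee $m/(16k)$ relative to the optimum on $m$ machines.*

*Proof.* Fix $M\ge m$ and a rational $\lambda>0$. We show that no polynomial-time policy on $M$ machines has a constant guarantee
$$\rho<\frac{Q_M(\lambda)}{\omega\,\Phi(\lambda)}. \tag{5}$$

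Let $\eta>0$ be a small constant. Choose $t$ so large that all point probabilities of a binomial distribution with $t$ trials and success probability in $[0.4,0.5]$ are at most $\eta/2$. Then choose $\varepsilon$ so small that $3\varepsilon t\le\eta/2$ and $(1-\varepsilon)^t\eta^\varepsilon\ge1-\eta$. We use the graph $H^t$ of Lemma 13. In the unsatisfiable case, it has $\psi(\eta)\ge1-\eta$.

In the satisfiable case, order $V^t$ by increasing number of coordinates in $U$. Let $U^{(i)}$ be the set of tuples with at least $i$ such coordinates. Every neighbor of $U^{(i)}$ has at least $i$ coordinates in $\Gamma(U)$. Coupling the two binomial distributions gives $\|\Gamma(U^{(i)})\|\le\|U^{(i)}\|+3\varepsilon t$. For $a>0$, take the largest $i$ with $\|U^{(i)}\|\ge a$. Then $\|U^{(i)}\|\le a+\eta/2$, and so $g(a)\le a+\eta$.

As $\nu\to\infty$, the variable $X_i$ converges in distribution to $(1-\gamma_i/\lambda)^+$. We can therefore choose a prime $p$ of polynomial magnitude such that
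$$\frac{d\lambda+|V|^t}{p}\le\eta,\qquad \mathbb E[X_m]\le\Phi(\lambda)+\eta,\qquad\Pr[X_M\ge2\eta]\ge Q_M((1-2\eta)\lambda)-\eta .$$
By Lemma 11, the optimal expected cost on $m$ machines is at most $\omega(\Phi(\lambda)+3\eta)$ in the satisfiable case. In the unsatisfiable case, every policy on $M$ machines has expected truncated cost at least
$$(1-\eta)^2\big(Q_M((1-2\eta)\lambda)-\eta\big).$$
If (5) holds and $\eta$ is small enough, the second constant exceeds $\rho$ times the first. Sampling then decides 3SAT in randomized polynomial time.

For the first statement, let $M=m$ and $\lambda\to0$. Then $\omega\to1$, $Q_m(\lambda)\sim\lambda^m/m!$, and $\Phi(\lambda)\sim\lambda^m/(m+1)!$. So the right-hand side of (5) tends to $m+1$.

For the second, let $\lambda=M=m+k$. Then $\omega\le4$. Also $Q_M(M)\ge1/2$, since an integral Poisson mean is a median. Finally,
$$F(M)=\mathbb E[(M-\gamma_m)^+]\le k+\sqrt{\mathrm{Var}[\gamma_m]}=k+\sqrt m\le2k .$$
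So the right-hand side of (5) is at least $M/(16k)>m/(16k)$. ∎

### 3.2 A growing number of machines

To match Theorem 8, we need instances in which $m$ is large compared with $\log n$. For large $m$, the variable $X_m$ is concentrated, and so essentially one value of $\psi$ matters.

**Lemma 15.** *Given $H$ and rationals $\alpha,\beta\in(0,1]$, one can construct an instance with $m=O(\alpha^{-2}\log(2/\beta))$ machines and $n\ge1/\beta$ jobs such that the following holds. If $\psi(\alpha)\le\beta$, then the optimal expected cost is at most $9\beta$. In any case, every policy on $m$ machines has expected truncated cost at least $\psi(\alpha/8)/3$. The construction takes time polynomial in the input size, $1/\alpha$, and $1/\beta$.*

*Proof.* Let $m=\lceil c_0\alpha^{-2}\rceil\cdot\lceil\log_2(2/\beta)\rceil$ for a large absolute constant $c_0$. Put $\lambda=(1+\alpha/2)m$ and $\eta=\alpha/8$. Let $p$ be the least prime that is at least $(d\lambda+|V|)/\beta$.

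If $X_m>\alpha$, then the first $\lceil(1-\alpha)\nu\rceil$ coins contain at least $m$ heads. Their expected number of heads is at most $(1-\alpha/2)m+1\le(1-\alpha/4)m$.

If $X_m<\alpha/4$, then the first $\lceil(1-\alpha/4)\nu\rceil$ coins contain fewer than $m$ heads. Their expected number of heads is at least $(1+\alpha/8)m$.

By Chernoff bounds, each of these two events has probability at most $e^{-\Omega(\alpha^2m)}\le\beta/2$. The first part of Lemma 11 now gives an expected truncated cost of at least $\frac12\cdot\frac78\,\psi(\alpha/8)$.

If $\psi(\alpha)\le\beta$, place a set attaining $\psi(\alpha)$ at the end of the ordering. Then $\mathbb E[g(X_m)]\le\frac32\beta$. Since $\omega\le\frac72$, the second part of Lemma 11 gives an expected cost of at most $\frac72\cdot\frac52\beta\le9\beta$. ∎

Consequently, a polynomial-time policy with guarantee $\rho\ge1$ on this instance lets us distinguish, by sampling,
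$$\psi(\alpha)\le\beta\qquad\text{from}\qquad\psi(\alpha/8)\ge30\rho\beta. \tag{6}$$

**Theorem 16.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. For all constants $\zeta\in(0,1/2)$ and $c\ge1$, no polynomial-time policy has performance guarantee $m^{1/2-\zeta}(\log n)^c$.*

*Proof.* Given a formula of size $s$, take $H$ from Lemma 13 for a small constant $\varepsilon$. Apply Lemma 15 to $H^t$ with
$$t=\lceil(c/\varepsilon)\log_2\log_2s\rceil,\qquad\alpha=(\tfrac12-\varepsilon)^t,\qquad\beta=(\tfrac12+2\varepsilon)^t .$$
If the formula is satisfiable, the set $U^t$ shows that $\psi(\alpha)\le\beta$. Otherwise,
$$\frac{\psi(\alpha/8)}\beta\ \ge\ \frac{(1-\varepsilon)^t\alpha^\varepsilon}{8\beta}\ \ge\ \frac18\,2^{(1-O(\varepsilon))t}.$$
Here and below, the constants in $O(\varepsilon)$ are absolute.

The instance has $n\le s^{O(t)}$ jobs. For large $s$, we therefore have $(\log n)^c\le2^{2\varepsilon t}$ and $m\le2^{(2+O(\varepsilon))t}$. So the supposed guarantee is at most $2^{(1-2\zeta+O(\varepsilon))t}$. If $\varepsilon$ is small compared with $\zeta$, then (6) decides 3SAT in randomized time $s^{O(\log\log s)}$. ∎

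Our last lower bound does not use SSEH. It assumes the randomized Exponential Time Hypothesis, which states that 3SAT requires exponential time even for bounded-error randomized algorithms.

**Theorem 17.** *Under the randomized Exponential Time Hypothesis, there is a constant $c$ such that no polynomial-time policy has performance guarantee $n^{1/(\log\log n)^c}$.*

*Proof.* Manurangsi [11] proves the following for some constant $c'$. Given a graph on $s$ vertices and an integer $u\ge2$, no polynomial-time algorithm distinguishes these two cases:

* the graph contains a clique on $u$ vertices;
* every set of $u$ vertices spans at most $\binom u2/\chi$ edges, where $\chi=s^{1/(\log\log s)^{c'}}$.

His proof is a deterministic reduction from 3SAT. Under our hypothesis, it therefore excludes randomized algorithms as well.

Let $H$ be the incidence graph, with $V$ the set of edges and $W$ the set of vertices. We may assume $|V|\ge\binom u2$ and $\chi>8$. Put $\alpha=\binom u2/|V|$ and $\beta=u/s$. In the first case, $\psi(\alpha)\le\beta$.

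In the second case, suppose that $u'$ vertices span at least $\binom u2/8$ edges. Then $u'>u$. Averaging over subsets of size $u$ gives $\binom u2/8\le\binom{u'}2/\chi$, and hence $u'\ge u\sqrt\chi/4$. Thus $\psi(\alpha/8)\ge\beta\sqrt\chi/4$.

By (6), a guarantee of $\sqrt\chi/120$ is impossible. Since $s\le n\le s^{O(1)}$, the theorem holds with $c=c'+1$. ∎

## 4 Conclusion

When the precedence order is known, a bound on the variances is not needed for guarantees far below $n$. Under the stated complexity assumptions, we have determined the best exponent of $m$, up to polylogarithmic factors in $n$. With between $\sqrt m$ and $m$ additional machines, we have determined the best guarantee up to a constant factor. We have not determined the exact logarithmic factors in Theorem 8, nor the best guarantee with fewer than $\sqrt m$ additional machines.

The upper bounds extend to known release dates $r_j$. It suffices to add the constraints $x_j\ge r_j$ to the linear program. Since $\theta(t)\le t$, the policy then starts no job before its release, and the analysis is unchanged.

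Finally, IDLE-CLOCK uses its knowledge of the instance only to compute $x$. It does not look at $x_j$ until all predecessors of $j$ have completed. It can therefore be run in the online model of Megow and Vredeveld, provided that each job carries this one precomputed number when it is revealed.
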